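# A SEQUENTIAL OPTIMALITY CONDITION WITHOUT CONVEXIFICATION FOR LIPSCHITZ CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality conditions based on convex hulls of nearby gradients accept points near which no limiting (Mordukhovich) subgradient is small. We replace the convex hull by an integral of the almost-everywhere gradient, the Gibbs residual, and prove that it determines the limiting subdifferential of every locally Lipschitz function on $\mathbb R^n$. This yields a necessary optimality condition that needs no constraint qualification and is strictly stronger than the $\epsilon$-ANOC of Helou, Santos, and Simões. If the residual is also required to be $o(\|\mu\|^{1-n})$, where $\mu$ is the multiplier, the condition is equivalent to a pointwise approximate Mordukhovich stationarity. This rate is sharp for $n\ge2$. For Lipschitz functions bounded below, a randomized method makes the residual small with a number of exact function values that matches, up to logarithms, the standard zeroth-order bound for Goldstein stationarity. The cost remains polynomial under globally Lipschitz constraints, given a feasible starting point. These bounds concern the residual: passing to a pointwise subgradient costs an $n$th root.

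**Key words.** nonsmooth nonconvex optimization, sequential optimality condition, limiting subdifferential, oracle complexity

**AMS subject classifications.** 49J52, 90C26, 90C46, 90C56

## 1. Introduction.

The subject of this paper is the problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)\le0,$$

in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^p$ are locally Lipschitz. Its Lagrangian is $\mathcal L_\mu:=f+\sum_i\mu_ic_i$, with $\mu\in\mathbb R^p_+$.

Without a constraint qualification (CQ), a solution $x^*$ of (P) may have no multipliers. Sequential optimality conditions [2] therefore ask only that the Karush–Kuhn–Tucker (KKT) system hold asymptotically. For nonsmooth data, a sharp condition of this kind uses the limiting subdifferential $\partial$. It requires sequences with $\mu^k\ge0$ and

$$y^k\to x^*,\qquad v^k\in\partial\mathcal L_{\mu^k}(y^k),\qquad v^k\to0,\qquad \mu_i^k>0\Rightarrow c_i(y^k)>0. \tag{1.1}$$

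This is a strengthened form of the asymptotic stationarity of Mehlitz [22, 23], which leads to KKT points under very weak CQs.

Helou, Santos, and Simões [17] objected that such conditions are of little use to a general-purpose method, even with Clarke subgradients, because the method cannot be expected to find the required subgradients. They worked instead with Goldstein's idea [11] and the sets $\mathcal G^g_\epsilon(x)$, the closed convex hull of the gradients of $g$ within distance $\epsilon$ of $x$. A feasible point $x^*$ satisfies their *$\epsilon$-approximate nonsmooth optimality condition* ($\epsilon$-ANOC) if there are $x^k\to x^*$, $\epsilon_k\downarrow0$, and $\mu^k\ge0$ such that

$$\operatorname{dist}\Big(0,\ \mathcal G^f_{\epsilon_k}(x^k)+\sum_i\mu_i^k\mathcal G^{c_i}_{\epsilon_k}(x^k)\Big)\to0,\qquad \epsilon_k\|\mu^k\|\to0, \tag{1.2}$$

with $\mu_i^k=0$ whenever $c_i<0$ throughout the ball of radius $\epsilon_k$ about $x^k$.

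The same convex hulls underlie gradient sampling [6] and the complexity theory of Lipschitz optimization, both without constraints [18, 20, 26] and with them [7, 15]. They discard a great deal of information. A function due to Nesterov has $2^{n-1}$ Clarke stationary points but only one Mordukhovich stationary point, and numerical methods have been observed to approach the spurious ones [16].

We show that an attainable condition on ordinary gradients need not convexify. Our substitute for $\operatorname{dist}(0,\mathcal G^g_\epsilon(x))$ is the *Gibbs residual*

$$\sigma_\epsilon(g,x):=\inf_{q,\;T>0}\int\|q\nabla g+T\nabla q\|\,dy,$$

where $q$ runs over the Lipschitz probability densities supported within distance $\epsilon$ of $x$. There are three main results.

First, the residual is exact. For every locally Lipschitz $g$, one has $0\in\partial g(x)$ if and only if $\sigma_\epsilon(g,x)=0$ for all $\epsilon>0$. The resulting CQ-free condition for (P) is equivalent to (1.1) when the residual tends to zero and is $o(\|\mu^k\|^{1-n})$. For $n\ge2$, this $o$ cannot be replaced by $O$.

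Second, the residual controls linearly many tests that (1.2) does not imply. These include determinant identities among sampled gradients. They also include Goldstein stationarity in all bi-Lipschitz coordinate systems at once, with a factor depending on the distortion of lengths and volumes.

Third, the residual is tractable. Suppose that $g$ is $L$-Lipschitz, that the initial gap is at most $\Delta$, and that $0<\nu\le L$. Then a point with $\sigma_\epsilon(g,x)\le\nu$ can be found with high probability from

$$\tilde O\Big(\frac{nL^2}{\nu^2}\Big(1+\frac{\Delta}{\epsilon\nu}\Big)\Big)$$

exact function values in expectation. Up to logarithms, this is the bound obtained in [20] for Goldstein stationarity alone, although [20] also allows stochastic evaluations. For (P) we obtain a polynomial bound without any CQ, assuming globally Lipschitz data, an objective bounded below, and a feasible starting point.

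The conversion of a residual into a small subgradient involves an $n$th root. We therefore do not obtain small subgradients in time polynomial in $n$, which is impossible by a result of Kornowski and Shamir [19].

Several ingredients come from the theory of sampling. For fixed $T$, the residual is $T$ times a functional form of the restricted Cheeger constant of Zhang, Liang, and Charikar [27]. They used that constant to bound hitting times of Langevin dynamics on smooth or smoothed objectives. The residual is also an $L^1$ relative of the Fisher information criterion of [3]. Our algorithm is a stopped version of the proximal sampler [21], implemented with the rejection step of [9, 12]. An averaged Fisher information bound for that sampler is proved in [8] for smooth potentials. To our knowledge, the connection with the limiting subdifferential is new, as are its consequences for (P).

Limit points that are better than Clarke stationary can also be obtained by polling random directions, as in the work of Greenstein and Hallak [13, 14]. That conclusion is asymptotic. In subsection 5.1 a random direction gives descent with exponentially small probability, whereas our procedure finds descent with $\tilde O(n)$ evaluations.

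Section 2 proves the characterization and derives the optimality conditions. Section 3 relates them to sampled gradients and to the $\epsilon$-ANOC. Section 4 presents the algorithm, section 5 gives two applications, and section 6 concludes.

We use the following notation.

- $\|\cdot\|$ is the Euclidean norm, $\mathcal B(x,\epsilon)$ is the closed ball, and $\omega_n$ is the volume of the unit ball.
- $v_+$ is the componentwise positive part of $v$.
- Gradients inside integrals are the almost-everywhere gradients given by Rademacher's theorem.
- $v$ is a regular subgradient of $g$ at $y$ if $g(z)\ge g(y)+\langle v,z-y\rangle+o(\|z-y\|)$. The set $\partial g(x)$ consists of the limits of regular subgradients at points tending to $x$.
- $\tilde O$ hides factors logarithmic in the parameters and in the inverse failure probability.

## 2. Establishing optimality conditions without convex hulls.

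We use standard facts about locally Lipschitz functions [24, Chapters 8–10]. The set $\partial g(x)$ is nonempty, is bounded by any local Lipschitz constant, and contains $0$ at a local minimizer. The map $\partial g$ has a closed graph. Moreover, $\partial(g+h)\subset\partial g+\partial h$, with equality when $h$ is $C^1$.

**Definition 2.1** (Gibbs residual). *Let $\mathcal Q_\epsilon(x)$ be the set of Lipschitz probability densities on $\mathbb R^n$ that vanish outside $\mathcal B(x,\epsilon)$. For locally Lipschitz $g$, set*

$$R(g;q,T):=\int\|q\nabla g+T\nabla q\|,\qquad \sigma_\epsilon(g,x):=\inf\{R(g;q,T):q\in\mathcal Q_\epsilon(x),\ T>0\}.$$

The name comes from the identity $q\nabla g+T\nabla q=Te^{-g/T}\nabla(qe^{g/T})$. Thus $R$ measures how far $q$ is from being locally proportional to the Gibbs density $e^{-g/T}$. Directly from the definition,

$$|\sigma_\epsilon(g,x)-\sigma_\epsilon(h,x)|\le\operatorname*{ess\,sup}_{\mathcal B(x,\epsilon)}\|\nabla g-\nabla h\|,\qquad \sigma_\epsilon(tg,x)=t\,\sigma_\epsilon(g,x)\quad(t>0). \tag{2.1}$$

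Two lemmas compare the residual with limiting subgradients.

**Lemma 2.2.** *Let $g$ be locally Lipschitz. If $\|y-x\|<\epsilon$ and $v\in\partial g(y)$, then $\sigma_\epsilon(g,x)\le\|v\|$.*

*Proof.* By approximation, we may assume that $v$ is a regular subgradient. Fix $\eta>0$ and put

$$h(z):=g(z)-g(y)-\langle v,z-y\rangle+2\eta\|z-y\|.$$

Choose $r>0$ such that $\mathcal B(y,r)\subset\mathcal B(x,\epsilon)$ and $h(z)\ge\eta\|z-y\|$ on $\mathcal B(y,r)$. Define

$$q_T:=Z_T^{-1}\big(e^{-h/T}-e^{-\eta r/T}\big)_+$$

on this ball and $q_T:=0$ elsewhere, where $Z_T$ normalizes the integral. Since $q_T$ vanishes on the bounding sphere, it belongs to $\mathcal Q_\epsilon(x)$.

Almost everywhere, $q_T\nabla h+T\nabla q_T$ equals $-Z_T^{-1}e^{-\eta r/T}\nabla h$ on $\{q_T>0\}$ and zero elsewhere. The set $\{h\le\eta r/2\}\cap\mathcal B(y,r)$ has some volume $b>0$, so

$$Z_T\ge b\big(e^{-\eta r/(2T)}-e^{-\eta r/T}\big).$$

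Hence $R(h;q_T,T)\to0$ as $T\downarrow0$, and $\sigma_\epsilon(h,x)=0$. By (2.1), $\sigma_\epsilon(g,x)\le\|v\|+2\eta$. Let $\eta\downarrow0$. □

The converse estimate is the central one. In the absence of small subgradients, every point starts a path of steady descent. The Gibbs weight grows exponentially along these paths, and this outweighs the polynomial growth of Euclidean volume however many paths merge.

**Lemma 2.3.** *Let $g$ be locally Lipschitz, with constant $L>0$ on $\mathcal B(x,2\epsilon)$. Then there are $y\in\mathcal B(x,2\epsilon)$ and $v\in\partial g(y)$ such that*

$$\|v\|^n\le50^n\,L^{n-1}\,\sigma_\epsilon(g,x). \tag{2.2}$$

*Proof.* Let $m\le L$ be the least norm of an element of the compact set $\partial g(\mathcal B(x,2\epsilon))$. We may assume $m>0$. Fix $\delta\in(0,m)$, $q\in\mathcal Q_\epsilon(x)$, and $T>0$. Write $r:=q\nabla g+T\nabla q$ and $R:=\int\|r\|$. It suffices to prove that $\delta^n\le50^nL^{n-1}R$. This is clear if $R\ge L$, so assume $R<L$.

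Integration by parts gives

$$n=-\int\langle\nabla q(y),y-x\rangle\,dy\le\epsilon\int\|\nabla q\|\le\frac{\epsilon(R+L)}T\le\frac{2L\epsilon}T.$$

Therefore $d:=nT/(4L)\le\epsilon/2$. Tile $\mathbb R^n$ by a grid of closed cubes of diameter $d$ and side $\tau:=d/\sqrt n$. Let $Q_0$ be a cube meeting the interior of $\mathcal B(x,\epsilon)$, and let $y_0\in Q_0$.

*Descent paths.* Given $y_j$ with $\|y_j-x\|<\epsilon+d$, let $y_{j+1}$ minimize $g+\delta\|\cdot-y_j\|$ over $\mathcal B(y_j,d)\subset\mathcal B(x,2\epsilon)$. At an interior minimizer, the sum rule would give a subgradient of $g$ of norm at most $\delta<m$. Consequently,

$$\|y_{j+1}-y_j\|=d,\qquad g(y_{j+1})\le g(y_j)-\delta d.$$

Since $g$ is bounded on $\mathcal B(x,2\epsilon)$, the polygonal path through these points reaches the sphere of radius $\epsilon+d$ about $x$. Let $\Gamma$ be the path up to its first point on that sphere. Every $z\in\Gamma\cap[y_j,y_{j+1}]$ satisfies

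$$g(z)\le g(y_{j+1})+Ld\le g(y_0)-\delta\|z-y_0\|+Ld.$$

All cubes meeting $\Gamma$ lie in $\mathcal B(x,2\epsilon)$. Since $\delta\le L$, every point $z$ of such a cube satisfies

$$g(z)\le g(y_0)-\delta\|z-y_0\|+3Ld. \tag{2.3}$$

*Chains of cubes.* Put $u:=qe^{g/T}$, so that $\nabla u=e^{g/T}r/T$. If two cubes $Q,Q'$ share a facet, integration along the direction normal to it gives

$$\Big|\int_Qu-\int_{Q'}u\Big|\le\tau\int_{Q\cup Q'}\|\nabla u\|.$$

The cubes containing any one point are connected to each other through facets. Hence so are the cubes meeting the connected set $\Gamma$. Choose among them a chain of *distinct* cubes from $Q_0$ to a cube containing the endpoint of $\Gamma$. The last cube misses the interior of $\mathcal B(x,\epsilon)$, so $u$ vanishes on it.

Sum the last inequality along the chain, in which each cube is counted at most twice. Using (2.3), the bound $g\ge g(y_0)-Ld$ on $Q_0$, and $4Ld/T=n$, we obtain

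$$\int_{Q_0}q\le e^{(Ld-g(y_0))/T}\int_{Q_0}u\le\frac{2\tau e^n}{T}\int e^{-\delta\|z-y_0\|/T}\,\|r(z)\|\,dz. \tag{2.4}$$

*Summation.* Inequality (2.4) no longer refers to the path, and it holds for every $y_0\in Q_0$. Integrate it over $y_0\in Q_0$ and sum over the cubes $Q_0$. Since $\int e^{-t\|y\|}dy=n!\,\omega_nt^{-n}$,

$$\tau^n\le\frac{2\tau e^n}{T}\,n!\,\omega_n\Big(\frac T\delta\Big)^nR.$$

Substitute $\tau=\sqrt n\,T/(4L)$, and use $n!\le n^n$ and $\omega_n\le(2\pi e/n)^{n/2}$. The parameter $T$ cancels, leaving

$$\delta^n\le\frac{\sqrt n}2\big(4e\sqrt{2\pi e}\big)^nL^{n-1}R.$$

Finally, $4e\sqrt{2\pi e}<45$ and $\sqrt n/2\le1+n/9\le(10/9)^n$. □

We can now describe the limiting subdifferential by integrals that ignore every null set.

**Theorem 2.4.** *Let $g:\mathbb R^n\to\mathbb R$ be locally Lipschitz.*

(a) *For every $x$,*
$$\partial g(x)=\{v:\ \sigma_\epsilon(g-\langle v,\cdot\rangle,x)=0\ \text{ for all }\epsilon>0\}.$$

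(b) *Suppose that $x^k\to x$, that $\epsilon_k\to0$, and that $g_k-g$ has Lipschitz constant tending to zero on a fixed neighborhood of $x$. If $\sigma_{\epsilon_k}(g_k,x^k)\to0$, then $0\in\partial g(x)$.*

*Proof.* In (b), relation (2.1) gives $\sigma_{\epsilon_k}(g,x^k)\to0$. Lemma 2.3 supplies $y^k\to x$ and $v^k\in\partial g(y^k)$ with $v^k\to0$, and the graph of $\partial g$ is closed. In (a), apply Lemma 2.2 and part (b) to $g-\langle v,\cdot\rangle$. □

We turn to (P). As in [17], there are a weak and a strong condition, which differ in how they treat unbounded multipliers.

**Definition 2.5** (Gibbs approximate optimality condition). *A feasible point $x^*$ of* (P) *satisfies the weak Gibbs approximate optimality condition (weak GAOC) if there are $x^k\to x^*$, $\epsilon_k\downarrow0$, $v^k\to0$, and $\mu^k\in\mathbb R^p_+$ such that*

$$\mu_i^k>0\ \Rightarrow\ c_i>0\text{ on }\mathcal B(x^k,2\epsilon_k),\qquad \epsilon_k\|\mu^k\|\to0, \tag{2.5}$$

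*and*

$$\sigma^k:=\sigma_{\epsilon_k}\big(\mathcal L_{\mu^k}-\langle v^k,\cdot\rangle,\ x^k\big)\to0.$$

*It satisfies the GAOC if the sequences can be chosen so that, in addition, $\|\mu^k\|^{n-1}\sigma^k\to0$.*

**Theorem 2.6.** *A feasible point of* (P) *satisfies the GAOC if and only if it satisfies* (1.1). *Every local minimizer of* (P) *satisfies the GAOC.*

*Proof.* Assume the GAOC. Near $x^*$, the function $\mathcal L_{\mu^k}-\langle v^k,\cdot\rangle$ has Lipschitz constant $O(1+\|\mu^k\|)$. Lemma 2.3 gives $y^k\in\mathcal B(x^k,2\epsilon_k)$ and $w^k\in\partial\mathcal L_{\mu^k}(y^k)$ with

$$\|w^k-v^k\|^n=O\big((1+\|\mu^k\|)^{n-1}\sigma^k\big)\to0.$$

Together with (2.5), this is (1.1).

Conversely, assume (1.1). Take $x^k=y^k$, and choose $\epsilon_k\downarrow0$ small enough for (2.5). Then $\sigma^k=0$ by Theorem 2.4(a).

That local minimizers satisfy (1.1) follows from the usual penalty argument (compare [23, Proposition 2.2]). Let $x^*$ minimize $f$ over the feasible points of $\mathcal B(x^*,r)$. Let $y^k$ minimize

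$$f+\tfrac k2\|c_+\|^2+\tfrac12\|\cdot-x^*\|^2$$

over this ball. The minimum is at most $f(x^*)$. Hence every cluster point $\bar y$ is feasible and satisfies $f(\bar y)+\frac12\|\bar y-x^*\|^2\le f(x^*)$, which forces $y^k\to x^*$.

Put $\mu^k:=k\,c(y^k)_+$. Since $z\mapsto\|z_+\|^2$ is differentiable and $c$ is locally Lipschitz,

$$\tfrac k2\|c(y)_+\|^2=\tfrac k2\|c(y^k)_+\|^2+\langle\mu^k,c(y)-c(y^k)\rangle+o(\|y-y^k\|).$$

For large $k$, the point $y^k$ is interior, so $x^*-y^k$ is a regular subgradient of $\mathcal L_{\mu^k}$ at $y^k$. □

*Remark* 2.7. An equality $h=0$ can be entered as the pair $\pm h\le0$. The Lagrangian is differentiated as a whole, so the two multipliers combine into one of free sign. By the sum rule, (1.1) implies the asymptotic $\partial$-stationarity of [23, Definition 3.2]. The CQs developed there consequently apply to the GAOC.

The next example shows that the coupling between the residual and the multipliers cannot be relaxed.

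*Example* 2.8. Let $n\ge2$, write $x=(t,w)\in\mathbb R\times\mathbb R^{n-1}$, and set

$$b(t):=\operatorname{dist}\big(t,\{0\}\cup\{2^{-k}:k\ge1\}\big),\qquad f:=t,\qquad c:=(t_+)^2+(\|w\|-b(t))_+.$$

The origin is feasible. From any point, decrease $t$ by $s>0$ and move $w$ toward $0$ by $\min\{s,\|w\|\}$. Because $b$ is nonnegative and 1-Lipschitz, $c$ does not increase. Thus $\mathcal L_\mu$ drops by at least $s$ over a distance of at most $\sqrt2s$. All regular subgradients of $\mathcal L_\mu$, and hence all limiting ones, have norm at least $1/\sqrt2$. By Theorem 2.6, the GAOC fails.

We claim that the weak GAOC nevertheless holds at the origin, with $\|\mu^k\|^{n-1}\sigma^k$ bounded. For $\mu\ge1$, consider

$$h_\mu(s,w):=s+\mu(\|w\|-|s|)_+.$$

This function is positively homogeneous. Rescaling $q$ and $T$ shows that $\sigma_\epsilon(h_\mu,0)$ does not depend on $\epsilon$. Take $T=1$ and let $q$ be proportional to $\chi\theta_\epsilon e^{-h_\mu}$, where

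$$\chi(s):=\min\{1,\mu s_+\},\qquad \theta_\epsilon(y):=\min\{1,(2-2\|y\|/\epsilon)_+\}.$$

Since $h_\mu\ge\max\{s,\|w\|\}$ for $s\ge0$, the function $\chi e^{-h_\mu}$ is integrable. Letting $\epsilon\to\infty$ gives

$$\sigma_\epsilon(h_\mu,0)\le\frac{\int|\chi'|e^{-h_\mu}}{\int\chi e^{-h_\mu}}\le\frac{\int_{\mathbb R^{n-1}}e^{1-\mu\|w\|}\,dw}{\int_{s\ge1,\ \|w\|\le s}e^{-s}\,ds\,dw}=C_n\,\mu^{1-n}.$$

Now choose $x^k=(2^{-k},0)$, $\epsilon_k=2^{-k-2}$, $\mu^k=k$, and $v^k=0$. Then (2.5) holds. On $\mathcal B(x^k,\epsilon_k)$, the gradients of $\mathcal L_k$ and $h_k(\cdot-x^k)$ differ by at most $3k2^{-k}$. By (2.1), $\sigma^k\le C_nk^{1-n}+3k2^{-k}$, which proves the claim.

The functions $h_\mu$ are $3\mu$-Lipschitz, and the same descent argument bounds their subgradients below by $1/\sqrt2$. They therefore also show that the exponent $1/n$ in the form $\|v\|/L\le50(\sigma_\epsilon/L)^{1/n}$ of (2.2) cannot be increased, whatever the constant.

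The coupling is unnecessary under a mild CQ. Following [25], with the constraints differentiated jointly, call a feasible point $x^*$ *quasi-normal* if there is no nonzero $\lambda\in\mathbb R^p_+$ with both of these properties:

- $0\in\partial\langle\lambda,c\rangle(x^*)$;
- some sequence $y^k\to x^*$ satisfies $c_i(y^k)>0$ for all $i$ with $\lambda_i>0$.

The nonsmooth Mangasarian–Fromovitz CQ used in [17] implies quasi-normality.

**Corollary 2.9.** *If $x^*$ is quasi-normal and satisfies the weak GAOC, then there is $\mu\in\mathbb R^p_+$ with $0\in\partial\mathcal L_\mu(x^*)$ and $\mu_ic_i(x^*)=0$ for all $i$.*

*Proof.* Suppose that $\|\mu^k\|\to\infty$ and $\mu^k/\|\mu^k\|\to\lambda$ along a subsequence. Apply (2.1) and Theorem 2.4(b) to $(\mathcal L_{\mu^k}-\langle v^k,\cdot\rangle)/\|\mu^k\|$. This gives $0\in\partial\langle\lambda,c\rangle(x^*)$, which together with (2.5) contradicts quasi-normality.

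Hence $\mu^k\to\mu$ along a subsequence, and Theorem 2.4(b) gives $0\in\partial\mathcal L_\mu(x^*)$. If $\mu_i>0$, then (2.5) and feasibility give $c_i(x^*)=0$. □

## 3. The Gibbs residual applied to sampled gradients.

The consequences in this section are linear in the residual and need no coupling with the multipliers. The simplest one follows from $\int\nabla q=0$ and $\int q\nabla g\in\mathcal G^g_\epsilon(x)$:

$$\operatorname{dist}(0,\mathcal G^g_\epsilon(x))\le\sigma_\epsilon(g,x). \tag{3.1}$$

More can be said because Jacobian minors are null Lagrangians, a classical fact from the calculus of variations [4]. For $G:\mathbb R^n\to\mathbb R^m$ and $I=\{i_1<\dots<i_r\}$, write $\nabla G_I:=\nabla G_{i_1}\wedge\dots\wedge\nabla G_{i_r}$, with $\nabla G_\emptyset:=1$.

**Theorem 3.1.** *Let $x^*$ satisfy the weak GAOC, and let $G:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz, for instance $G=(f,c)$. For each $k$ there are finitely many points $y^{k,j}\in\mathcal B(x^k,\epsilon_k)$, at which $f$, $c$, and $G$ are differentiable, and convex weights $\lambda_j^k$ such that*

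$$\sum_j\lambda_j^k\,\nabla\mathcal L_{\mu^k}(y^{k,j})\wedge\nabla G_I(y^{k,j})\to0\qquad\text{for every }I\subset\{1,\dots,m\}. \tag{3.2}$$

*The points may be taken in any prescribed set of full measure. In particular, $x^*$ satisfies the $\epsilon$-ANOC.*

*Proof.* Every compactly supported Lipschitz function $q$ satisfies $\int\nabla q\wedge\nabla G_I=0$. For smooth data this holds because the integrand is the exterior derivative of a compactly supported form. The general case follows by mollification and dominated convergence.

Choose $q_k\in\mathcal Q_{\epsilon_k}(x^k)$ and $T_k>0$ with $R_k:=R(\mathcal L_{\mu^k};q_k,T_k)\le\sigma^k+\|v^k\|+1/k$. Then

$$\Big\|\int q_k\,\nabla\mathcal L_{\mu^k}\wedge\nabla G_I\Big\|=\Big\|\int(q_k\nabla\mathcal L_{\mu^k}+T_k\nabla q_k)\wedge\nabla G_I\Big\|\le R_k\operatorname*{ess\,sup}_{\mathcal B(x^k,\epsilon_k)}\|\nabla G_I\|\to0.$$

The $q_k$-mean of the vector $(\nabla\mathcal L_{\mu^k}\wedge\nabla G_I)_I$ lies in the closed convex hull of its values on any full-measure subset of the ball. Approximating it within $1/k$ by a finite convex combination proves (3.2). The case $I=\emptyset$, together with (2.5), gives (1.2). □

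*Remark* 3.2. On a given sample, the best weights in (3.2) solve a convex quadratic program over the simplex, as in gradient sampling. The $2^m$ index sets need not be enumerated. Let $v,v'$ be the Lagrangian gradients and $A,A'$ the Jacobians of $G$ at two sample points. Expansion in principal minors shows that the corresponding Gram entry is

$$\sum_I\langle v\wedge A_I,\ v'\wedge A'_I\rangle=\det\begin{pmatrix}v^Tv'&v^TA'^T\\ Av'&\mathrm{Id}+AA'^T\end{pmatrix}.$$

Local minimality does not depend on the coordinates, but Goldstein stationarity can be created by a piecewise linear shear, as subsection 5.1 shows. The Gibbs residual behaves better. Call a bijection $\Phi:\mathbb R^n\to\mathbb R^n$ a *$(\kappa,J)$-change of variables* if $\Phi$ and $\Phi^{-1}$ are $\kappa$-Lipschitz and

$$\operatorname{ess\,sup}|\det D\Phi|\le J\operatorname{ess\,inf}|\det D\Phi|.$$

The following argument parallels the transport of isoperimetric inequalities used in sampling; see, for example, [1].

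**Theorem 3.3.** *For every locally Lipschitz $g$ and every $(\kappa,J)$-change of variables $\Phi$,*

$$\operatorname{dist}\big(0,\mathcal G^{g\circ\Phi^{-1}}_{\kappa\epsilon}(\Phi(x))\big)\le\sigma_{\kappa\epsilon}\big(g\circ\Phi^{-1},\Phi(x)\big)\le\kappa J\,\sigma_\epsilon(g,x).$$

*Proof.* The first inequality is (3.1). Given $q\in\mathcal Q_\epsilon(x)$, put $Z:=\int q\,|\det D\Phi|$ and $\tilde q:=Z^{-1}q\circ\Phi^{-1}$. Then $\tilde q\in\mathcal Q_{\kappa\epsilon}(\Phi(x))$. Bi-Lipschitz maps preserve null sets, so the chain rule holds almost everywhere and

$$\|\tilde q\,\nabla(g\circ\Phi^{-1})+T\nabla\tilde q\|\le\kappa Z^{-1}\,\|q\nabla g+T\nabla q\|\circ\Phi^{-1}.$$

Integrate, change variables, and use $Z\ge\operatorname{ess\,inf}|\det D\Phi|$. □

## 4. A sampling algorithm.

Goldstein's method rests on the fact that $\operatorname{dist}(0,\mathcal G^g_\epsilon(x))>\nu$ permits a decrease of order $\epsilon\nu$. We show that such a decrease can be found efficiently under the weaker hypothesis $\sigma_\epsilon(g,x)>\nu$.

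Algorithm 4.1 runs a random walk near $x$. An Ekeland-type term $a\|y-x\|$ confines the walk until it finds descent. If the walk is likely to find none, its occupation density certifies that the residual is small.

---

**Algorithm 4.1.** WALK.

**Step 0.** Take $g$, $x$, $\epsilon>0$, and $0<\nu\le L$, where $g$ is $L$-Lipschitz on $\mathcal B(x,\epsilon)$. Let $\Pi$ be the projection onto this ball. Set

$$a=\frac\nu{10},\quad \gamma=\frac{a\epsilon}8,\quad \ell=\log\frac{4L}a,\quad T=\frac\gamma{(n+1)\ell},\quad K=\frac{2L}T,$$

$$N_0=\frac{400\,n\ell L^2}{a^2},\quad \Lambda=2\log N_0,\quad N=\lceil N_0\Lambda\rceil,\quad s=\frac1{2K\sqrt\Lambda},$$

$$V(y)=\frac{\max\{g(\Pi y)-g(x),\,-\gamma\}+a\|y-x\|}T.$$

Draw $y^0$ from the density proportional to $e^{-K\|y-x\|}$, and set $j=0$.

**Step 1.** If $g(\Pi y^j)\le g(x)-\gamma$, return $\Pi y^j$ (success). Otherwise, if $j=N$, stop (failure).

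**Step 2.** Draw $z\sim\mathcal N(y^j,s^2\mathrm{Id})$.

**Step 3.** Draw independent $y,y'\sim\mathcal N(z,s^2\mathrm{Id})$. With probability $\min\{1,e^{V(y')-V(y)-1}\}$, set $y^{j+1}=y$, increase $j$ by one, and go to Step 1. Otherwise repeat Step 3.

---

The function $V$ is $K$-Lipschitz, with $V(x)=0$ and $TV(y)\ge a\|y-x\|-\gamma$. Hence $Z:=\int e^{-V}$ is finite, and we write $\pi:=e^{-V}/Z$. Note also that $\ell\ge\log40$ and $N_0>10^5$.

Let $\varphi$ be the density of $\mathcal N(0,s^2\mathrm{Id})$. The *ideal walk* replaces Step 3 by an exact draw from the density proportional to $\pi(y)\varphi(z-y)$. The first lemma is the Lipschitz case of the rejection analysis in [9, 12]. We include a proof for our constants.

**Lemma 4.1.** *The success probabilities of WALK and of the ideal walk differ by at most $1/6$. WALK uses at most $6N+2$ values of $g$ in expectation.*

*Proof.* Fix $z$. The variable $D:=V(y')-V(y)$ has mean zero and is a $\sqrt2\,sK$-Lipschitz function of a standard Gaussian vector. Gaussian concentration [5, Theorem 5.5] gives

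$$\mathbb Ee^{tD}\le e^{t^2s^2K^2}=e^{t^2/(4\Lambda)}.$$

Taking $t=2\Lambda\ge1$, we find

$$\mathbb E(e^{D-1}-1)_+\le\mathbb Ee^{t(D-1)}\le e^{-\Lambda}.$$

The measure $S\mapsto\mathbb E[e^{D-1}1_S(y)]$ is proportional to the ideal law. By Jensen's inequality its mass is at least $e^{-1}$. Truncating the weight at $1$ removes mass at most $e^{-\Lambda}$.

The accepted point therefore has a law within total variation $e^{1-\Lambda}$ of the ideal law. Each round accepts with probability at least $e^{-1}-e^{-\Lambda}\ge1/3$ and uses two function values. Coupling the walks over $N$ steps gives a discrepancy of at most $Ne^{1-\Lambda}\le4e(\log N_0)/N_0<1/6$. □

**Lemma 4.2.** *If the ideal walk fails with probability at least $1/2$, then $\sigma_\epsilon(g,x)\le\nu$.*

*Proof.* Let $A:=\{y:g(\Pi y)>g(x)-\gamma\}$. Let $q_j$ be the subprobability density of $y^j$ on the event $y^0,\dots,y^{j-1}\in A$. Put

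$$u_j:=q_j/\pi,\qquad \bar q:=\frac1N\sum_{j=1}^Nq_j.$$

The hypothesis, and the fact that the walk succeeds at most once, give

$$\tfrac12\le\int\bar q\le1,\qquad \int_{\mathbb R^n\setminus A}\bar q\le\frac1N. \tag{4.1}$$

Let $(Y,W)$ have joint density $\pi(y)\varphi(w-y)$. The two halves of a transition read

$$b_j(w):=\mathbb E[(u_j1_A)(Y)\mid W=w],\qquad u_{j+1}=\varphi*b_j. \tag{4.2}$$

*Localization.* Write $Z_t:=\int e^{-t\|y\|}dy=Z_1t^{-n}$. Since $V(y)\le K\|y-x\|$, we have $u_0\le M:=Z/Z_K$. By (4.2), $0\le u_j\le M$ for all $j$. In particular, $u_j$ is smooth for $j\ge1$. Moreover,

$$1\le M\le e^{\gamma/T}(2L/a)^n\le\tfrac12e^{(2n+1)\ell},\qquad \bar q(y)\le Z_K^{-1}e^{(\gamma-a\|y-x\|)/T}.$$

If $\|y-x\|\ge\epsilon/2$, then $a\|y-x\|\ge2\gamma+a\|y-x\|/2$. Therefore

$$\int_{\|y-x\|\ge\epsilon/2}\bar q\le e^{-\gamma/T}\,\frac{Z_{a/(2T)}}{Z_K}=e^{-\ell}\le\frac1{40}. \tag{4.3}$$

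*Entropy dissipation.* The function $\Theta(t):=(1+t)\log(1+t)$ is nonnegative, increasing, and convex on $[0,\infty)$. Set $H_j:=\int\Theta(u_j)\pi$. Then

$$H_0\le2\log(1+M)\le6n\ell,$$

and Jensen's inequality gives $\mathbb E\,\Theta(b_j(W))\le H_j$.

Fix $y$ and put $U:=1+u_{j+1}(y)$. The function $(1+b_j)/U$ is a probability density with respect to $\mathcal N(y,s^2\mathrm{Id})$. By (4.2), the resulting law has mean $y+s^2\nabla u_{j+1}(y)/U$. Its relative entropy is

$$U^{-1}\big(\mathbb E[\Theta(b_j(W))\mid Y=y]-\Theta(u_{j+1}(y))\big).$$

By the variational formula for entropy, a law with mean $y+\zeta$ has entropy relative to this Gaussian at least

$$\sup_\theta\{\langle\theta,\zeta\rangle-s^2\|\theta\|^2/2\}=\|\zeta\|^2/(2s^2).$$

Multiplying the resulting inequality by $U$ and integrating against $\pi$, we get

$$\frac{s^2}2\int\frac{\|\nabla u_{j+1}\|^2}{1+u_{j+1}}\,\pi\le H_j-H_{j+1}.$$

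Since $\int(1+u_{j+1})\pi\le2$, the Cauchy–Schwarz inequality yields

$$\int\|\nabla u_{j+1}\|\,\pi\le\frac2s\sqrt{H_j-H_{j+1}}.$$

Now $q_j\nabla V+\nabla q_j=\pi\nabla u_j$ and $T/s=4L\sqrt\Lambda$. Averaging over $j$ and using concavity of the square root,

$$T\int\|\bar q\nabla V+\nabla\bar q\|\le\frac{2T}s\sqrt{\frac{H_0}N}\le8L\sqrt{\frac{6n\ell}{N_0}}\le a. \tag{4.4}$$

*The certifying density.* Let $\chi(y):=\min\{1,(2-2\|y-x\|/\epsilon)_+\}$. By (4.1) and (4.3), $\int\chi\bar q\ge2/5$. Hence $q:=\chi\bar q/\int\chi\bar q$ belongs to $\mathcal Q_\epsilon(x)$. Almost everywhere on $\mathcal B(x,\epsilon)$,

$$\|\nabla g-T\nabla V\|\le a+L\,1_{\mathbb R^n\setminus A}.$$

Decompose

$$\chi\bar q\nabla g+T\nabla(\chi\bar q)=\chi T(\bar q\nabla V+\nabla\bar q)+\chi\bar q(\nabla g-T\nabla V)+T\bar q\nabla\chi.$$

By (4.4) and (4.1), the three terms have $L^1$ norms at most $a$, $a+L/N\le3a/2$, and $2T/\epsilon\le a/4$. Thus $R(g;q,T)\le\frac52\cdot\frac{11}4\,a<\nu$. □

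Define DESCENT, with a parameter $\beta\in(0,1)$, as follows. At its $i$th center, beginning with the starting point, it calls WALK up to $\lceil3\log(2i^2/\beta)\rceil$ times. The first success supplies the next center. If all the calls fail, it returns the current center.

**Theorem 4.3.** *Let $g$ be locally Lipschitz with $g(x^0)-\inf g\le\Delta<\infty$. Suppose that at every center $x$, WALK is given a Lipschitz constant of $g$ on $\mathcal B(x,\epsilon)$ that lies in $[\nu,\bar L]$. Then DESCENT, started at $x^0$, almost surely returns a point $x$ with $g(x)\le g(x^0)$. With probability at least $1-\beta$, this point satisfies $\sigma_\epsilon(g,x)\le\nu$. The expected number of function values is*

$$\tilde O\Big(\frac{n\bar L^2}{\nu^2}\Big(1+\frac\Delta{\epsilon\nu}\Big)\Big).$$

*Proof.* Each success lowers $g$ by at least $\gamma=\epsilon\nu/80$, so there are at most $1+80\Delta/(\epsilon\nu)$ centers. Each call costs $O(N)=\tilde O(n\bar L^2/\nu^2)$ values in expectation.

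Suppose that the residual at the $i$th center exceeds $\nu$. By Lemmas 4.1 and 4.2, each call there succeeds with probability at least $1/3$. Since $2/3\le e^{-1/3}$, all the calls fail with conditional probability at most $\beta/(2i^2)$. These probabilities sum to less than $\beta$. □

For the constrained problem we need one assumption, which involves no CQ.

*Assumption* 4.4. The maps $f$ and $c$ are $L$-Lipschitz on $\mathbb R^n$ for a known $L$, and $f$ is bounded below.

Write $P_\rho:=f+\frac\rho2\|c_+\|^2$. If $\rho L\epsilon\le1$, then $P_\rho$ has Lipschitz constant $L(2+\rho\|c(x)_+\|)$ on $\mathcal B(x,\epsilon)$. This is the constant passed to WALK below.

---

**Algorithm 4.2.** Penalty method for (P).

**Step 0.** Choose $x^0$, $\beta\in(0,1)$, and positive sequences $\rho_k\uparrow\infty$ and $\nu_k\downarrow0$ with $\nu_1\le L$. Set $k=1$.

**Step 1.** Set $\epsilon_k=\nu_k/(3\sqrt p\,\rho_kL^2)$. Obtain $x^k$ by running DESCENT on $P_{\rho_k}$ with parameters $\epsilon_k$, $\nu_k$, and $2^{-k}\beta$. Start from whichever of $x^0$ and $x^{k-1}$ has the smaller value of $P_{\rho_k}$.

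**Step 2.** Set $\mu_i^k=\rho_kc_i(x^k)$ if $c_i(x^k)>2L\epsilon_k$, and $\mu_i^k=0$ otherwise. Increase $k$ by one and go to Step 1.

---

**Theorem 4.5.** *Under Assumption* 4.4, *the following statements hold almost surely for every cluster point $x^*$ of the sequence generated by Algorithm* 4.2.

(a) *If $x^*$ is infeasible, then $0\in\partial(\|c_+\|^2)(x^*)$. This case does not occur when $x^0$ is feasible.*

(b) *If $x^*$ is feasible, then it satisfies the weak GAOC. If also $\rho_k^{n-1}\nu_k\to0$, then it satisfies the GAOC, and hence* (1.1).

*Proof.* All centers in iteration $k$ lie in a sublevel set of $P_{\rho_k}$, on which $\|c_+\|$ is bounded. Thus Theorem 4.3 applies. By the Borel–Cantelli lemma, almost surely

$$\sigma_{\epsilon_k}(P_{\rho_k},x^k)\le\nu_k \tag{4.5}$$

for all large $k$.

Theorem 2.4(b), applied to $P_{\rho_k}/\rho_k$ and $\frac12\|c_+\|^2$, proves the inclusion in (a). If $x^0$ is feasible, then $P_{\rho_k}(x^k)\le f(x^0)$, and so

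$$\|c(x^k)_+\|^2\le2(f(x^0)-\inf f)/\rho_k\to0. \tag{4.6}$$

For (b), Step 2 ensures the implication in (2.5). For $y\in\mathcal B(x^k,\epsilon_k)$ it also gives

$$\|\rho_kc(y)_+-\mu^k\|\le(1+2\sqrt p)\rho_kL\epsilon_k\le\nu_k/L.$$

Hence $\|\nabla P_{\rho_k}-\nabla\mathcal L_{\mu^k}\|\le\nu_k$ almost everywhere on that ball. Whenever (4.5) holds, (2.1) and $\|\mu^k\|\le\rho_k\|c(x^k)_+\|$ yield

$$\sigma_{\epsilon_k}(\mathcal L_{\mu^k},x^k)\le2\nu_k,\qquad \epsilon_k\|\mu^k\|\le\frac{\nu_k\|c(x^k)_+\|}{3L^2}. \tag{4.7}$$

Along a subsequence converging to $x^*$, this is the weak GAOC with $v^k=0$. Since $\|\mu^k\|=O(\rho_k)$ on that subsequence, the last assertion follows. □

**Corollary 4.6.** *Let Assumption* 4.4 *hold, let $x^0$ be feasible, and let $\Delta>0$ bound $f(x^0)-\inf f$. Given $\xi>0$ and $\nu\in(0,L]$, perform one iteration of Algorithm* 4.2 *with $\rho_1=2\Delta/\xi^2$ and $\nu_1=\nu$. Every center then satisfies $\|c_+\|\le\xi$. The output $(x,\mu,\epsilon)$ satisfies the implication in* (2.5) *and, with probability at least $1-\beta$,*

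$$\sigma_\epsilon(\mathcal L_\mu,x)\le2\nu,\qquad \epsilon=\frac{\nu\xi^2}{6\sqrt p\,\Delta L^2},\qquad \epsilon\|\mu\|\le\frac{\nu\xi}{3L^2}.$$

*The expected number of evaluations of $(f,c)$ is*

$$\tilde O\Big(\frac{nL^2}{\nu^2}\Big(1+\frac\Delta\xi\Big)^2\Big(1+\frac{\sqrt p\,\Delta^2L^2}{\nu^2\xi^2}\Big)\Big).$$

*Proof.* The bound in (4.6) applies to every center. Use Theorem 4.3 with $\bar L=2L(1+\Delta/\xi)$, and then (4.7). □

*Remark* 4.7.

(a) The infimum defining $\sigma_\epsilon$ is never computed. Repeated failure of WALK is a stopping test for $\sigma_\epsilon\le\nu$, with a prescribed probability of false acceptance.

(b) As with the method of [17], the user can fix a bound on the infeasibility of the iterates. Here this requires a feasible starting point.

(c) The schedule $\rho_k^{n-1}\nu_k\to0$ leads to costs exponential in $n$. It is needed only for the last assertion of Theorem 4.5. Corollary 2.9 and the results of section 3 do not use it.

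## 5. Illustrative results.

We give two analytical applications. No numerical experiments are reported.

### 5.1. A spurious point of the $\epsilon$-ANOC.

The following problem is modeled on Nesterov's function [16]. Let $n\ge2$, let $e\in\mathbb R^{n-1}$ be a unit vector, and put $h(t,w):=w-2|t|e$. Consider

$$\min\ f(t,w):=t+\tfrac12\|h(t,w)\|\quad\text{s.t.}\quad h(t,w)=0.$$

On the feasible set $f=t$, so there are no local minimizers.

Where $t>0$ and $h$ is a positive multiple of $e$, we have $\nabla f=(0,e/2)$. Where $t<0$ and $h$ is a negative multiple of $e$, we have $\nabla f=(0,-e/2)$. Hence $0\in\mathcal G^f_\epsilon(0)$ for all $\epsilon>0$. The origin satisfies both the $\epsilon$-ANOC and the Clarke KKT conditions, with zero multipliers.

The map $\Phi(t,w):=(t,h(t,w))$ is a $(3,1)$-change of variables. In the new coordinates, each $\mathcal L_\mu$ and each $P_\rho$ has partial derivative $1$ with respect to $t$. Theorem 3.3 gives

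$$\sigma_\epsilon(\mathcal L_\mu,x)\ge\tfrac13,\qquad \sigma_\epsilon(P_\rho,x)\ge\tfrac13$$

for all $x$, $\epsilon$, $\mu$, and $\rho$. Thus the weak GAOC is strictly stronger than the $\epsilon$-ANOC. The finite test (3.2) already rejects the origin, since almost everywhere

$$\det(\nabla\mathcal L_\mu,\nabla h_1,\dots,\nabla h_{n-1})=1.$$

A point with $P_\rho(t,w)<P_\rho(0)$ must have $t<0$ and $\|w\|<4|t|$. By the standard spherical cap bound, a uniformly random ray from the origin meets this cone with probability at most $e^{-n/34}$. In contrast, take $\nu=1/4$ and $\rho\epsilon\le1$. Then $P_\rho$ has Lipschitz constant $O(1)$ on $\mathcal B(0,\epsilon)$, and WALK finds descent with probability at least $1/3$ from $\tilde O(n)$ values in expectation.

### 5.2. Hidden convexity without a constraint qualification.

A problem is hidden convex if it becomes convex after a change of variables that the solver does not know. The guarantees for subgradient methods in [10] assume that the objective is also weakly convex. The previous example shows that, without such an assumption, Goldstein stationarity does not imply optimality for these problems. The Gibbs residual does bound the optimality gap.

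**Corollary 5.1.** *Let $f$ and $c$ be $L$-Lipschitz. Suppose that $f\circ\Phi^{-1}$ and all $c_i\circ\Phi^{-1}$ are convex for some $(\kappa,J)$-change of variables $\Phi$. Let $x$ and $\mu\ge0$ satisfy $\langle\mu,c(x)\rangle\ge0$. Then every feasible $\bar x$ satisfies*

$$f(x)-f(\bar x)\le\kappa^2J\,\|x-\bar x\|\,\sigma_\epsilon(\mathcal L_\mu,x)+2\kappa^2L(1+\|\mu\|)\epsilon.$$

*Proof.* The function $g:=\mathcal L_\mu\circ\Phi^{-1}$ is convex and has Lipschitz constant $L':=\kappa L(1+\|\mu\|)$. If $v$ is a gradient of $g$ at a point of $\mathcal B(\Phi(x),\kappa\epsilon)$, convexity gives

$$g(\Phi(\bar x))\ge g(\Phi(x))+\langle v,\Phi(\bar x)-\Phi(x)\rangle-2L'\kappa\epsilon.$$

This inequality extends to all $v\in\mathcal G^g_{\kappa\epsilon}(\Phi(x))$. Choose the element of least norm and apply Theorem 3.3. Finally, $f(x)\le\mathcal L_\mu(x)$ and $\mathcal L_\mu(\bar x)\le f(\bar x)$. □

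Suppose in addition that the hypotheses of Corollary 4.6 hold and that $\{\|c_+\|\le\xi\}$ has diameter at most $D$. With high probability, the method then finds a point with infeasibility at most $\xi$ whose objective value exceeds the global minimum by at most any prescribed $\eta>0$. The cost is polynomial in $n$, $p$, $\kappa$, $J$, $D$, $L$, $\Delta$, $1/\xi$, and $1/\eta$. No Slater point, weak convexity, or access to $\Phi$ is needed. The volume distortion $J$ equals $1$ for shears and their compositions, but in general it can be as large as $\kappa^{2n}$.

## 6. Conclusion.

A single integral of ordinary gradients recovers the limiting subdifferential of any locally Lipschitz function. For (P), it gives a CQ-free necessary condition that strictly strengthens the $\epsilon$-ANOC. Under a sharp coupling with the multipliers, this condition is exactly the pointwise condition (1.1). For globally Lipschitz data, an objective bounded below, and a feasible starting point, the residual can be made small at polynomial cost.

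The constants in our algorithm are conservative, and we do not claim that the bound of Corollary 4.6 is optimal. The practical performance of the method remains to be studied, as does the question of whether gradient evaluations can reduce its dependence on $n$.

## REFERENCES

[1] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, and A. Malek, *Hit-and-run for sampling and planning in non-convex spaces*, in Proceedings of AISTATS, 2017.

[2] R. Andreani, G. Haeser, and J. M. Martínez, *On sequential optimality conditions for smooth constrained optimization*, Optimization, 60 (2011), pp. 627–641.

[3] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and M. S. Zhang, *Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo*, in Proceedings of COLT, 2022.

[4] J. M. Ball, *Convexity conditions and existence theorems in nonlinear elasticity*, Arch. Ration. Mech. Anal., 63 (1977), pp. 337–403.

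[5] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[6] J. V. Burke, A. S. Lewis, and M. L. Overton, *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM J. Optim., 15 (2005), pp. 751–779.

[7] G. Buzaglo and G. Kornowski, *Optimal Algorithms for Nonsmooth Nonconvex Stochastic Optimization with Constraints*, arXiv:2610.13787, 2026.

[8] S. Chewi and A. Wibisono, *Complexity of Non-Log-Concave Sampling in Fisher Information*, arXiv:2605.15859, 2026.

[9] J. Fan, B. Yuan, and Y. Chen, *Improved dimension dependence of a proximal algorithm for sampling*, in Proceedings of COLT, 2023.

[10] I. Fatkhullin, N. He, and Y. Hu, *Stochastic Optimization under Hidden Convexity*, arXiv:2401.00108.

[11] A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Programming, 13 (1977), pp. 14–22.

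[12] S. Gopi, Y. T. Lee, and D. Liu, *Private convex optimization via exponential mechanism*, in Proceedings of COLT, 2022.

[13] D. Greenstein and N. Hallak, *Achieving Directional-Stationarity from a Single Random Direction Step*, arXiv:2605.22045, 2026.

[14] D. Greenstein and N. Hallak, *Randomized and Oracle-Based Feasible Directions Methods for Nonsmooth Nonconvex Constrained Optimization*, arXiv:2611.07691, 2026.

[15] B. Grimmer and Z. Jia, *Goldstein Stationarity in Lipschitz Constrained Optimization*, arXiv:2310.03690, 2023.

[16] M. Gürbüzbalaban and M. L. Overton, *On Nesterov's nonsmooth Chebyshev–Rosenbrock functions*, Nonlinear Anal., 75 (2012), pp. 1282–1289.

[17] E. S. Helou, S. A. Santos, and L. E. A. Simões, *A new sequential optimality condition for constrained nonsmooth optimization*, SIAM J. Optim., 30 (2020), pp. 1610–1637.

[18] G. Kornowski, *The Complexity of Finding Stationary Points in Nonsmooth Nonconvex Optimization*, arXiv:2609.17780, 2026.

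[19] G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, J. Mach. Learn. Res., 23 (2022).

[20] G. Kornowski and O. Shamir, *An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization*, J. Mach. Learn. Res., 25 (2024).

[21] Y. T. Lee, R. Shen, and K. Tian, *Structured logconcave sampling with a restricted Gaussian oracle*, in Proceedings of COLT, 2021.

[22] P. Mehlitz, *Asymptotic Stationarity and Regularity for Nonsmooth Optimization Problems*, arXiv:2006.09734, 2020.

[23] P. Mehlitz, *Asymptotic Regularity for Lipschitzian Nonlinear Optimization Problems with Applications to Complementarity-Constrained and Bilevel Programming*, arXiv:2105.01985, 2021.

[24] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[25] J. J. Ye and J. Zhang, *Enhanced Karush–Kuhn–Tucker condition and weaker constraint qualifications*, Math. Program., 139 (2013), pp. 353–381.

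[26] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, *Complexity of finding stationary points of nonconvex nonsmooth functions*, in Proceedings of ICML, 2020, pp. 11173–11182.

[27] Y. Zhang, P. Liang, and M. Charikar, *A hitting time analysis of stochastic gradient Langevin dynamics*, in Proceedings of COLT, 2017.
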